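# The Effective Sample Size of Pairwise Copula Signatures

Claude

*Autonomous unpublished manuscript*

**Abstract**

The HELM algorithm of Tenzer and Elidan selects a multivariate copula using only the $K\times K$ histograms, or *signatures*, of pairs of variables. We determine, up to constant factors, when *any* rule based on these signatures can succeed. The task is to choose between two given copulas of fixed dimension $d\ge3$, with known marginals and with cell probabilities within constant factors of uniform. We give an explicit quantity $J$ such that every rule is close to guessing when $J$ is small, and a simple rule is almost always right when $J$ is large. For a three-way interaction among three variables, the signatures of $M$ samples are worth $\min\{M,\;K+K^3/M\}$ fully observed samples, so their value rises and then *falls* as data accumulate. In dimension $d$, their value for higher-order dependence peaks at order $K^{2d/(d+1)}$. When the copulas are too close to be separated with that many samples, HELM's sample complexity cannot be improved by more than a constant factor without leaving pairwise signatures.

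## 1 INTRODUCTION

Copula networks [Elidan, 2010] build a high-dimensional density from small copulas, one for each variable together with its parents. Learning such a network requires choosing a local copula many times. HELM [Tenzer and Elidan, 2014] makes each choice cheap. For two variables, it counts the samples on a $K\times K$ grid and compares this signature with precomputed templates. For more variables, it adds up the comparisons over all pairs. Finite sample guarantees are given for two variables only.

How much more could be extracted from the same signatures? It is tempting to answer that dependence of order three or more is lost, since it does not affect the expected signatures. But all the signatures are computed from the *same* samples. Their fluctuations are therefore correlated, and on a fine grid individual samples can even be pieced back together. Both effects reveal higher-order dependence.

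In this work we measure how much they reveal. We consider two given $d$-variate copulas, with $d$ fixed, known marginals, and cell probabilities within constant factors of $K^{-d}$. Let $\delta_V$ be the squared $L_2$ distance between their discretized densities on a set $V$ of variables. We show that selection from the pairwise signatures of $M$ samples is governed by

$$J=\sum_{|V|\ge2}\delta_V\,n_{|V|},\qquad n_v=\min\Big\{M,\;K^{4-v}+K^{v(v-2)}M^{2-\binom v2}\Big\}.$$

The two error probabilities of any rule sum to at least $1-O(\sqrt J)$ (Theorem 5.5), and an explicit rule has vanishing error as $J\to\infty$ (Theorem 6.4). This holds for every such pair of copulas and all $M$ and $K$.

Here $n_2=M$, which accounts for what HELM already uses. The other terms measure the room for improvement, and none of the corresponding $n_v$ exceeds $2K^{2d/(d+1)}$, however large $M$ is. For three variables we obtain $n_3=\min\{M,K+K^3/M\}$. This leads to simple examples in which selection is possible only in a bounded window of sample sizes.

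The lower bound is the harder part. The likelihood of the signatures is a sum over all contingency tables with given two-way margins, and we do not try to evaluate it. We instead use an entropy count to show that, at one sample size, the signatures lose half of the information about higher-order interactions. We then show that this weak statement forces the low-order behavior of *every* statistic of the signatures to be nearly that of a polynomial. The sharp rates follow for all larger sample sizes.

## 2 BACKGROUND

We first fix the selection problem, and then recall two orthogonal expansions.

**Copulas and Signatures**

A copula is a distribution on $[0,1]^d$ with uniform marginals. Fix $d\ge3$, divide each axis into $K\ge2$ equal intervals, and let $\Omega=[K]^d$ be the set of cells. For copulas $P$ and $Q$, let $p(x)$ and $q(x)$ be $K^d$ times the probability of cell $x$. Throughout, we assume that for some $\beta\in(0,1/2]$,

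$$\beta\le p(x),\,q(x)\le1/\beta\qquad(x\in\Omega).\tag{1}$$

This holds for every $K$ if the copula densities lie in $[\beta,1/\beta]$. The symbols $\lesssim$, $\asymp$ and $O(\cdot)$ hide constants that depend only on $d$ and $\beta$. Unsubscripted norms and inner products are those of $L_2$ under the uniform probability measure.

For $V\subseteq[d]$, let $p_V$ be the average of $p$ over the coordinates outside $V$, and set

$$\delta_V=\|p_V-q_V\|^2,\qquad\delta=\delta_{[d]},\qquad\Delta=\sum_{|e|=2}\delta_e .$$

Write $\ell_v=\binom v2$ and $\ell=\ell_d$. For a cell $x$, let $t(x)$ be the collection of $\ell$ tables, one for each pair $e$, in which table $e$ has a single $1$ at position $x_e$. If i.i.d. samples fall in cells $X_1,\dots,X_M$, their *pairwise signatures* are

$$T_M=t(X_1)+\dots+t(X_M).$$

A *rule* is a possibly randomized choice between $P$ and $Q$ based on $T_M$. Its error is the sum of its two error probabilities, and $\mathbf{err}^*$ is the smallest error of any rule. Guessing has error $1$. As in the analysis of Tenzer and Elidan [2014, Section 5], the samples are observed on the copula scale and the templates are fixed in advance.

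**Interactions**

The ANOVA decomposition [Efron and Stein, 1981] is the orthogonal sum $L_2(\Omega)=\bigoplus_{S\subseteq[d]}\mathcal H_S$. The space $\mathcal H_S$ has dimension $(K-1)^{|S|}$. It consists of the functions of $x_S$ that average to zero in each coordinate of $S$. Let $\Pi_S$ be the projection onto $\mathcal H_S$, and let $\Pi=\sum_{|S|\ge3}\Pi_S$.

The kernel $\mathcal A$ of $\Pi$ consists of the sums of functions of two coordinates. For $\varphi\in\mathcal A$, the statistic $\sum_i\varphi(X_i)$ can thus be read off the signatures. Note also that $\delta_V=\sum_{S\subseteq V}\|\Pi_S(q-p)\|^2$.

**Poisson Samples**

Let $Z_s$ be the signatures of $\mathsf N\sim\mathrm{Poisson}(s)$ uniform samples. For a function $G$ of tables, define

$$\nabla_xG(\tau)=G(\tau+t(x))-G(\tau),\qquad G_k(x_1,\dots,x_k)=\nabla_{x_1}\cdots\nabla_{x_k}G(0).$$

We call $G_k$ the $k$-th *kernel* of $G$. We use the Fock space isometry of Last and Penrose [2011, Theorem 1.1] in the following form. If $F(Z_s)$ is square integrable, $G(\tau)=\mathbb EF(\tau+Z_s)$ and $h\in L_2(\Omega)$, then

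$$\operatorname{Var}F(Z_s)=\|G\|_s^2:=\sum_{k\ge1}\frac{s^k}{k!}\|G_k\|^2,\qquad\operatorname{Cov}\Big(F(Z_s),\sum_{i\le\mathsf N}h(X_i)\Big)=s\langle G_1,h\rangle.\tag{2}$$

## 3 RELATED WORKS

Earlier work on what survives in marginal counts falls into three groups. The first asks how informative the margins of a contingency table are about its interactions, classically for the $2\times2$ table [Plackett, 1977, Schervish et al., 2025]. The order $M^{2-r}$ for $r$ marginal tables, which our calculations give when $K$ is held fixed, also appears in a recent study of batched tables [arXiv:2612.47709]. Our results track the number of levels as well, which is what produces the peak and the subsequent decline.

The second group concerns *broken samples*, in which the two coordinates of a bivariate sample are observed without their pairing [Bai and Hsing, 2005]. Jiao et al. [2025] settle the detection problem for a fixed distribution, using correlations between histogram fluctuations. Our rule for $M>K^2$ applies that idea within each level of a shared variable. Our other higher-order rule is a weighted version of the signed subgraph counts used for random graphs [Bubeck et al., 2016, Brennan et al., 2020].

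The third group is the closest. Bresler et al. [2024, 2025] study the recovery of a random $d$-uniform hypergraph on $K$ vertices from its projection onto pairs. The second paper shows that partial recovery undergoes an all-or-nothing transition at $K^{2d/(d+1)+o(1)}$ hyperedges, even when multiplicities are observed. The exponent of our peak is theirs. Our Lemma 5.1 is a constant-factor relative of their impossibility result and starts from an entropy count that they also use. Failure of recovery, however, does not say how much can still be learned about the *distribution* of the hyperedges. We determine this on both sides of the transition.

Finally, Johnson [2020], building on Dembo et al. [2001], uses an orthogonal expansion to transfer a spectral gap from one sample size to larger ones. We borrow this idea. Used directly, it bounds the effective sample size by its peak value. The decline after the peak requires the order-by-order argument of Section 5.2.

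## 4 THE EFFECTIVE SAMPLE SIZE

A *graph* $B$ is a nonempty set of pairs from $[d]$. Let $V(B)$ be the set of vertices that it touches, and let $v(B)=|V(B)|$.

Fix a cell $x$ and suppose that, among $s$ samples, the entries $x_e$ are occupied for all $e\in B$. A single sample could be responsible, and the expected number of such samples is of order $sK^{-v(B)}$. Alternatively, $|B|$ unrelated samples could be responsible, and the corresponding number is of order $\lambda^{|B|}$, where $\lambda=s/K^2$. We call the ratio the *weight* of $B$:

$$w_s(B)=\frac{sK^{-v(B)}}{\lambda^{|B|}}=s^{1-|B|}K^{2|B|-v(B)}.$$

With $m_v=K^{2v/(v+1)}$, the quantities from the introduction are

$$n_v(M)=\min\Big\{M,\;K^{4-v}+m_v\,(m_v/M)^{\ell_v-2}\Big\},\qquad J=\sum_{|V|\ge2}\delta_V\,n_{|V|}(M).$$

We have $n_2=M$, and $n_v\le2m_v\le2K^2$ for $v\ge3$.

**Lemma 4.1.:** *(a) A complete graph on $v$ vertices has weight $(m_v/s)^{\ell_v-1}$. (b) If $v(B)\le v$ and $s\ge m_v$, then $w_s(B)\le1$. (c) If $v(B)\ge3$, then $\min\{s,\,s\,w_s(B)\}\le n_{v(B)}(s)$.*

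**Proof:** Part (a) is the identity $2\ell_v-v=\frac{2v}{v+1}(\ell_v-1)$. For the rest, write $w_s(B)=\lambda^{1-|B|}K^{2-v(B)}$.

If $\lambda\le1$, completing the graph on $V(B)$ can only increase the weight. Since $m_v$ increases with $v$, both (b) and (c) then follow from (a).

If $\lambda>1$, then $w_s(B)\le1$. When $v(B)\ge3$ we also have $|B|\ge2$, so $s\,w_s(B)=\lambda^{2-|B|}K^{4-v(B)}\le K^{4-v(B)}$. ∎

## 5 FINITE SAMPLE LOWER BOUND

We begin with uniform samples, where symmetry reduces the problem to one number for each interaction. General copulas are treated in Section 5.3.

The quadratic form $h\mapsto\mathbb E\big(\mathbb E[h(X_1)\mid T_m]^2\big)$ is invariant under relabeling the levels of each coordinate. The spaces $\mathcal H_S$ are irreducible and pairwise non-isomorphic under this group. By Schur's lemma and exchangeability, there are numbers $r_S(m)\ge0$ such that

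$$\mathbb E\Big(\mathbb E\Big[\sum_{i\le m}h(X_i)\,\Big|\,T_m\Big]^2\Big)=m^2\sum_Sr_S(m)\|\Pi_Sh\|^2.\tag{3}$$

For $S\ne\emptyset$, Jensen's inequality gives $m\,r_S(m)\le1$. Moreover, $r_S(m)$ is nonincreasing in $m$, because $X_1\to T_m\to T_{m+1}$ is a Markov chain.

Since $Z_s$ determines $\mathsf N$, the Poisson version of (3) has $\mathbb E[\mathsf N^2r_S(\mathsf N)]$ in place of $m^2r_S(m)$. Here and below, the value at sample size zero is $0$.

### 5.1 A GAP AT ONE SAMPLE SIZE

**Lemma 5.1.:** *There is an integer $m$ with $m_d\le m\lesssim m_d$ such that $m\,r_S(m)\le1/20$ whenever $|S|\ge3$.*

**Proof:** Let $m=\lceil Lm_d\rceil$, where $L\ge2$ will be chosen depending only on $d$. Hidden constants in the estimates below do not depend on $L$. Suppose first that $K$ is large enough that $\lambda=m/K^2\le1$, and write $T=T_m$.

For $y\in[K]^S$, let $N_y$ count the samples with $X_{i,S}=y$, and put

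$$\nu(y)=\mathbb E[N_y\mid T]=m\Pr(X_{1,S}=y\mid T).$$

Summing (3) over an orthonormal basis of $\mathcal H_S$ and applying Bessel's inequality gives

$$(K-1)^{|S|}m^2r_S(m)\le K^{|S|}\,\mathbb E\sum_y\nu(y)^2=K^{|S|}m\,\mathbb E\nu(X_{1,S}).$$

It therefore suffices to make $\mathbb E\nu(X_{1,S})$ small.

Call a cell $x$ *covered* if, for every pair $e$, some sample agrees with $x$ on $e$. Whether $x$ is covered is determined by $T$. For a fixed $x$ and a set $B_0$ of pairs, group the pairs according to a sample that matches them. A union bound and Lemma 4.1(b) give

$$\Pr(\text{all }e\in B_0\text{ are matched})\le\sum_{\text{partitions of }B_0}\ \prod_{\text{blocks }B}mK^{-v(B)}\lesssim\lambda^{|B_0|}.\tag{4}$$

Let $X'$ be an independent uniform cell. By (4), $\Pr(X'\text{ covered})\lesssim\lambda^\ell$.

Next, condition on the exact set $U$ of coordinates on which $X_1$ and $X'$ agree. For $X'$ to be covered, all pairs not contained in $U$ must be matched by $X_2,\dots,X_m$. Hence

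$$\begin{aligned}\mathbb E\big[\nu(X'_S)\mathbf 1\{X'\text{ covered}\}\big]&=m\Pr(X_{1,S}=X'_S,\ X'\text{ covered})\\&\lesssim\sum_{U\supseteq S}mK^{-|U|}\lambda^{\ell-\ell_{|U|}}\lesssim\lambda^\ell L^{-2}.\end{aligned}$$

The last step uses Lemma 4.1(a) and $\ell_{|U|}\ge3$. Thus $\phi(x,T)=\mathbf 1\{x\text{ covered}\}(1+L^2\nu(x_S))$ satisfies $\mathbb E\phi(X',T)\lesssim\lambda^\ell$.

Each of the $\ell$ tables has at most $\binom{K^2+m-1}{m}\le(2\mathrm e/\lambda)^m$ possible values. Since the samples are independent, mutual information and entropy satisfy

$$I(X_1;T)\le\mathrm{Ent}(T)/m\le\ell\log(2\mathrm e/\lambda).$$

The cell $X_1$ is always covered, so the Donsker–Varadhan inequality yields

$$\mathbb E\log\big(1+L^2\nu(X_{1,S})\big)\le I(X_1;T)+\log\mathbb E\phi(X',T)\lesssim1.$$

It follows that $\Pr(\nu(X_{1,S})>1/L)\lesssim1/\log L$.

Each $N_y$ is binomial with mean at most $1$, so $\mathbb EN_y^3\le5\,\mathbb EN_y$. By Jensen's inequality,

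$$\mathbb E\nu(X_{1,S})^2=\frac1m\sum_y\mathbb E\nu(y)^3\le5.$$

Cauchy–Schwarz now gives $\mathbb E\nu(X_{1,S})\lesssim1/L+1/\sqrt{\log L}$, which is as small as required for a large constant $L$.

For the remaining bounded values of $K$, split every level into a sufficiently large constant number of sublevels. A function in $\mathcal H_S$ lifts to the corresponding space on the finer grid, and the coarse signatures are functions of the fine ones. So $r_S(m)$ can only increase, while $m_d$ grows by a constant factor. ∎

Fix this $m$ and set $b=4m\asymp m_d$. For $\mathsf N\sim\mathrm{Poisson}(b)$ and $|S|\ge3$, splitting at $\mathsf N=m$ gives

$$\mathbb E[\mathsf N^2r_S(\mathsf N)]\le m+r_S(m)(b^2+b)\le b/2.$$

Consequently,

$$\mathbb E\Big(\mathbb E\Big[\sum_{i\le\mathsf N}h(X_i)\,\Big|\,Z_b\Big]^2\Big)\le\frac b2\|h\|^2\qquad\text{whenever }h=\Pi h.\tag{5}$$

### 5.2 FROM THE GAP TO SHARP RATES

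Let $\mathcal G$ be the vector space of functions $\tau\mapsto\mathbb EF(\tau+Z_b)$, where $F$ is a bounded function plus a polynomial in the table entries. This space is closed under every $\nabla_x$. It contains all polynomials, because smoothing changes a polynomial only by terms of lower degree. It also contains $\tau\mapsto\mathbb Ef(\tau+Z_s)$ for bounded $f$ and $s\ge b$. The kernels of any member grow at most exponentially in $k$, so all series below converge.

Write $\Gamma_k=(\mathrm{Id}-\Pi)^{\otimes k}$ for the projection onto $\mathcal A^{\otimes k}$. We first show that a kernel can leave this space only at the cost of large kernels of higher order.

**Lemma 5.2.:** *For $G\in\mathcal G$ and $1\le k<\ell$,*

$$b^k\|G_k-\Gamma_kG_k\|^2\lesssim\sum_{j>k}j^\ell\,\frac{b^j}{j!}\|G_j\|^2.$$

**Proof:** Let $G(\tau)=\mathbb EF(\tau+Z_b)$ and $h=\Pi G_1$, and put $\sigma^2=\sum_{j\ge2}b^j\|G_j\|^2/j!$. Since $G_1-h\in\mathcal A$, the variable

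$$F(Z_b)-\sum_{i\le\mathsf N}(G_1-h)(X_i)$$

is a function of $Z_b$. By (2), it has variance $b\|h\|^2+\sigma^2$, and its covariance with $\sum_ih(X_i)$ is $b\|h\|^2$. Cauchy–Schwarz and (5) give

$$(b\|h\|^2)^2\le(b\|h\|^2+\sigma^2)\,b\|h\|^2/2,$$

so $b\|\Pi G_1\|^2\le\sigma^2$.

Apply this inequality to $\nabla_{y_2}\cdots\nabla_{y_k}G$, average over $y_2,\dots,y_k$, and multiply by $b^{k-1}$. With $\Pi^{(i)}$ denoting $\Pi$ applied to the $i$-th argument, we obtain

$$b^k\|\Pi^{(1)}G_k\|^2\le\sum_{j>k}\frac{b^j}{(j-k+1)!}\|G_j\|^2.$$

The projections $\Pi^{(i)}$ commute and $G_k$ is symmetric, so $\|G_k-\Gamma_kG_k\|^2\le k\|\Pi^{(1)}G_k\|^2$. Finally, $j!/(j-k+1)!\le j^\ell$. ∎

The part of a kernel that lies in $\mathcal A^{\otimes k}$ can be reproduced by a polynomial. For $|S|\ge3$, define

$$w_s^*(S)=\max\{w_s(B):V(B)\supseteq S\}.$$

**Lemma 5.3.:** *Let $1\le k<\ell$ and let $a\in\mathcal A^{\otimes k}$ be symmetric. There is a polynomial $R$ with $R_k=a$ and $R_j=0$ for $j>k$ such that, for $s\ge m_d$ and $|S|\ge3$,*

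$$\|R\|_s^2\lesssim s^k\|a\|^2,\qquad s\|\Pi_SR_1\|^2\lesssim w_s^*(S)\,s^k\|a\|^2.$$

**Proof:** Assign each set of at most two coordinates to a pair that contains it. Decomposing every argument of $a$ into ANOVA components and grouping them by this assignment gives

$$a(x_1,\dots,x_k)=\sum_{e_1,\dots,e_k}a_{e_1\dots e_k}\big((x_1)_{e_1},\dots,(x_k)_{e_k}\big).$$

The summands are orthogonal, so each has norm at most $\|a\|$. They are invariant under simultaneous permutation of their subscripts and arguments.

View a collection of tables $\tau$ as a set of *tokens*, with one token labeled $(e,z)$ for each unit of count at position $z$ of table $e$. Define $R(\tau)$ as the sum of $a_{e_1\dots e_k}(z_1,\dots,z_k)$ over all $k$-element sets of tokens. This is a polynomial in $\tau$.

By inclusion–exclusion, $R_j(x_1,\dots,x_j)$ is the same sum over the tokens of $t(x_1),\dots,t(x_j)$, restricted to sets that use at least one token from each $t(x_i)$. This proves $R_k=a$ and $R_j=0$ for $j>k$.

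For $j\le k$, the kernel $R_j$ is a sum of $O(1)$ terms indexed by graphs $B_1,\dots,B_j$ with $\sum_i|B_i|=k$. Each term restricts one function $a_{e_1\dots e_k}$ to $K^{\sum_iv(B_i)}$ of its $K^{2k}$ inputs. Its squared norm is therefore at most

$$K^{2k-\sum_iv(B_i)}\|a\|^2=s^{k-j}\|a\|^2\prod_iw_s(B_i).$$

Lemma 4.1(b) gives the first bound. For $j=1$, the term indexed by $B$ depends only on $x_{V(B)}$, so $\Pi_S$ annihilates it unless $V(B)\supseteq S$. This gives the second bound. ∎

**Corollary 5.4.:** *For all $m\ge1$ and $|S|\ge3$, we have $m\,r_S(m)\lesssim w_m^*(S)$.*

**Proof:** If $m<2b$, the complete graph on $[d]$ has weight $\gtrsim1$, and the claim follows from $m\,r_S(m)\le1$.

Now let $s=m\ge2b$. Take a bounded $f$ with $\operatorname{Var}f(Z_s)\le1$, and put $G(\tau)=\mathbb Ef(\tau+Z_s)$. Then $G\in\mathcal G$ and $\|G\|_s\le1$.

We subtract polynomials from $G$ for $k=\ell-1,\dots,1$ in turn. At step $k$, let $a^{(k)}$ be $\Gamma_k$ applied to the current $k$-th kernel, and subtract the polynomial $R^{(k)}$ that Lemma 5.3 assigns to $a^{(k)}$. Each step increases $\|\cdot\|_s$ by at most a constant factor, so $s^k\|a^{(k)}\|^2\lesssim1$ for every $k$.

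Step $k$ does not change kernels of order above $k$. The remainder $\widetilde G\in\mathcal G$ thus satisfies

$$\Gamma_k\widetilde G_k=0\quad(k<\ell),\qquad\widetilde G_j=G_j\quad(j\ge\ell).$$

Since $\|G\|_s\le1$ and $b/s\le1/2$,

$$\sum_{j\ge\ell}j^\ell\frac{b^j}{j!}\|\widetilde G_j\|^2\le\max_{j\ge\ell}j^\ell(b/s)^j\lesssim(b/s)^\ell.$$

Applying Lemma 5.2 to $\widetilde G$ for $k=\ell-1,\dots,1$ gives $b^k\|\widetilde G_k\|^2\lesssim(b/s)^\ell$ by downward induction. In particular, by Lemma 4.1(a),

$$s\|\widetilde G_1\|^2\lesssim(b/s)^{\ell-1}\lesssim w_s^*(S).$$

Now $G_1=\widetilde G_1+\sum_kR^{(k)}_1$, so Lemma 5.3 gives $s\|\Pi_SG_1\|^2\lesssim w_s^*(S)$. For a unit vector $h\in\mathcal H_S$, (2) then yields

$$\operatorname{Cov}\Big(f(Z_s),\sum_ih(X_i)\Big)^2\lesssim s\,w_s^*(S).$$

Bounded functions are dense in $L_2$. Taking the supremum over $f$ therefore gives $\mathbb E[\mathsf N^2r_S(\mathsf N)]\lesssim s\,w_s^*(S)$. By monotonicity, the left side is at least $r_S(m)\,\mathbb E[\mathsf N^2\mathbf 1\{\mathsf N\le m\}]\gtrsim m^2r_S(m)$. ∎

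### 5.3 GENERAL COPULAS

Under (1), a constant fraction of the samples can be regarded as uniform. The whole difference between $P$ and $Q$ can be charged to those samples.

**Theorem 5.5.:** *Under (1), for all $M\ge1$ and $K\ge2$, we have $\mathbf{err}^*\ge1-O(\sqrt J)$.*

**Proof:** Let $g=q-p$ and $p_\gamma=p+\gamma g$ for $\gamma\in[0,1]$. Since $p_\gamma\ge\beta$, we can draw each sample from the uniform distribution with probability $\beta$, and from the density $(p_\gamma-\beta)/(1-\beta)$ otherwise. Let $\mathsf M\sim\mathrm{Binomial}(M,\beta)$ be the number of samples of the first kind.

Let $f(T_M)\in[0,1]$ be the probability that a given rule chooses $Q$. Differentiating the product density gives

$$\frac{d}{d\gamma}\mathbb E_\gamma f(T_M)=\frac1\beta\,\mathbb E_\gamma\Big[f(T_M)\sum_{i\text{ of the first kind}}g(X_i)\Big].$$

Condition on the kinds of all samples and on the values of those of the second kind. Then $f(T_M)$ is a function of the signatures of $\mathsf M$ uniform samples. By Cauchy–Schwarz and (3),

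$$\Big|\frac{d}{d\gamma}\mathbb E_\gamma f(T_M)\Big|^2\lesssim\sum_S\|\Pi_Sg\|^2\,\mathbb E[\mathsf M^2r_S(\mathsf M)].\tag{6}$$

The terms with $|S|\le1$ vanish because copulas have uniform marginals. In every other term, the expectation is at most $M$.

For $|S|\ge3$ we also use Corollary 5.4. Every graph with $V(B)\supseteq S$ has $|B|\ge2$, and a Chernoff bound gives $\mathbb E[\mathsf M^{-j};\mathsf M\ge1]\lesssim M^{-j}$ for $0\le j\le\ell$. Together with Lemma 4.1(c), this shows that

$$\mathbb E[\mathsf M^2r_S(\mathsf M)]\lesssim\min\{M,\,Mw_M^*(S)\}\le\max_{V\supseteq S}n_{|V|}(M).$$

Since $\|\Pi_Sg\|^2\le\delta_V$ for $V\supseteq S$, the right side of (6) is $O(J)$. Integrating over $\gamma$ gives $\mathbb E_Qf-\mathbb E_Pf\lesssim\sqrt J$. ∎

## 6 MATCHING SELECTION RULES

We now show that a large term in $J$ can always be exploited. The terms with $|V|=2$ are handled by HELM itself, which chooses the copula with the smaller sum of pairwise Kullback–Leibler divergences from the empirical signatures.

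**Lemma 6.1.:** *Under (1), HELM's rule has error $O(1/(M\Delta))$.*

**Proof:** The rule chooses according to the sign of $\sum_i\sum_e\log(q_e/p_e)(X_{i,e})$. By (1), the inner sum has second moment $O(\Delta)$. Its mean is a sum of divergences, at least a constant times $\Delta$ in absolute value, and is positive under $Q$ and negative under $P$. Apply Chebyshev's inequality. ∎

### 6.1 A SIGNED SUBGRAPH COUNT

Fix $V$ with $v=|V|\ge3$, and now write $g=q_V-p_V$. Choose a graph $H$ on $V$ as follows:

1. If $M\le K^2$, let $H$ be the complete graph.
2. If $M>K^2$ and $v=3$, let $H$ be a path with two edges.

In the remaining case $n_v\le2$, and no rule will be needed.

For $y\in[K]^V$, set $\xi_e(y,X)=\mathbf 1\{X_e=y_e\}-K^{-2}p_e(y_e)$. Our statistic is

$$W=\sum_{y\in[K]^V}g(y)\prod_{e\in H}\sum_{i=1}^M\xi_e(y,X_i).$$

Each inner sum is a centered table entry, so $W$ is a function of $T_M$.

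Expand the product, and partition $H$ into blocks by grouping the edges that use the same sample. A block $B$ contributes $\xi_B=\prod_{e\in B}\xi_e$. Under either hypothesis, split $\xi_B$ into its mean $\bar\xi_B$ and its centered part. This writes $W$ as a sum of $O(1)$ terms.

In a given term, call a block *passive* if it has at least two edges and contributes its mean. Call it *active* otherwise. The terms with only passive blocks are deterministic. We denote their sum by $c_P$ or $c_Q$, according to the hypothesis.

Both estimates below use the expansion

$$\xi_B(y,X)=\sum_{B'\subseteq B}\mathbf 1\{X_{V(B')}=y_{V(B')}\}\prod_{e\in B\setminus B'}\big(-K^{-2}p_e(y_e)\big),\tag{7}$$

in which $B'$ may be empty and $v(B)-v(B')\le2|B\setminus B'|$.

**Lemma 6.2.:** *Let $A=1+M\Delta$. Both $\mathbb E_P(W-c_P)^2$ and $\mathbb E_Q(W-c_Q)^2$ are $O(A^\ell\,\delta_VM^2/n_v)$.*

**Proof:** By (1) and (7), $|\bar\xi_B|\lesssim K^{-v(B)}$. For any array $\varphi$ on $[K]^{V(B)}$, we also have

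$$\mathbb E\Big(\sum_z\varphi(z)\xi_B(z,X)\Big)^2\lesssim K^{-v(B)}\sum_z\varphi(z)^2.\tag{8}$$

Indeed, by Cauchy–Schwarz, the part of (7) indexed by $B'$ obeys this bound with the factor $K^{v(B)-2v(B')-4|B\setminus B'|}\le K^{-v(B)}$. Centering preserves (8).

The mean of a single edge is $0$ under $P$ and $K^{-2}(q_e-p_e)$ under $Q$. In both cases,

$$\Big(M\sum_z\varphi(z)\bar\xi_e(z)\Big)^2\le A\,MK^{-2}\sum_z\varphi(z)^2.\tag{9}$$

Consider a term with at least one active block. Let $U$ be the set of vertices touched by its active blocks, and let $u=v-|U|\le v-2$. The term is a sum over distinct sample indices, one per block. The index of a block that contributes its mean gives a factor of at most $M$. Summands with different sets of indices on the centered blocks are orthogonal, so each centered block gives a factor $O(M)$ in the second moment.

Bounds (8) and (9) are operator norm bounds, and these multiply under tensor products. We apply their product to the array

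$$y_U\mapsto\sum_{y_{V\setminus U}}g(y)\prod_{B\text{ passive}}M\bar\xi_B(y),$$

extended by zero to tuples of block arguments that disagree on a shared vertex. Using Cauchy–Schwarz for the sum over $y_{V\setminus U}$, and $\sum_yg(y)^2=K^v\delta_V$, the second moment of the term is $O(A^\ell\delta_V\psi(M))$, where

$$\psi(M)=K^{v+u}\prod_{B\text{ active}}MK^{-v(B)}\prod_{B\text{ passive}}\big(MK^{-v(B)}\big)^2.$$

It remains to show that $\psi(M)\lesssim M^2/n_v$. For the path, $\psi(M)$ is $M$ or $M^2/K$, and $n_3\le\min\{M,2K\}$, so the claim holds.

For the complete graph, $\psi$ is a monomial in $M$ of degree between $1$ and $\ell_v$, because passive blocks have at least two edges. Evaluate it at $M=m_v$, where $\lambda=K^{-2/(v+1)}$. Lemma 4.1(b) gives $m_vK^{-v(B)}\le\lambda^{|B|}$. All edges that meet $V\setminus U$ are passive, and there are $u(2v-u-1)/2\ge u(v+1)/2$ of them. Therefore

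$$\psi(m_v)\le K^v\lambda^{\ell_v}\cdot K^u\lambda^{u(v+1)/2}=m_v.$$

Hence $\psi(M)\le M+m_v(M/m_v)^{\ell_v}$ for all $M$. When $M\le K^2$ we have $K^{4-v}\le m_v(m_v/M)^{\ell_v-2}$, so this bound is $O(M^2/n_v)$. ∎

**Lemma 6.3.:** $c_Q-c_P=M\delta_V\,(1+O(1/K))$.

**Proof:** Subtract the means of (7) under the two hypotheses. The part indexed by $B'$ vanishes for $B'=\emptyset$. Otherwise it has norm $O(K^{-v(B')-2|B\setminus B'|}\sqrt{\delta_V})$, since averaging over coordinates contracts $L_2$. In particular,

$$\|\bar\xi_B^Q-\bar\xi_B^P\|\lesssim K^{-v(B)}\sqrt{\delta_V}.$$

Consider first the partition with the single block $H$. The part $B'=H$ equals $K^{-v}g$ and contributes exactly $M\delta_V$. For any other nonempty $B'$, connectivity of $H$ gives $v-v(B')\le|H\setminus B'|$. That part has norm $O(K^{-v-1}\sqrt{\delta_V})$ and contributes $O(M\delta_V/K)$.

Partitions into several passive blocks occur only when $H$ is complete and $v\ge4$, so that $M\le K^2$. Changing the means from $P$ to $Q$ one block at a time, such a partition contributes at most a constant times

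$$\delta_VK^v\prod_BMK^{-v(B)}\le M\delta_V\,K^{v-2-\sum_B(v(B)-2)}.$$

It suffices to show that $\sum_B(v(B)-2)\ge v-1$. Every block has $v(B)\ge3$, so this is immediate if some block touches all $v$ vertices. Suppose that none does.

If $v=4$, two blocks cover at most five edges, so there are at least three blocks. If $v\ge5$, note that $\ell_j/(j-2)$ is nondecreasing on the integers $j\ge3$. Since $\sum_B\ell_{v(B)}\ge\ell_v$,

$$\sum_B(v(B)-2)\ge\ell_v\,\frac{v-3}{\ell_{v-1}}=v-1-\frac2{v-2}>v-2.$$

The sum is an integer, which proves the claim. ∎

### 6.2 COMBINING THE RULES

**Theorem 6.4.:** *Under (1), for all $M\ge1$ and $K\ge2$, we have $\mathbf{err}^*\lesssim J^{-1/(\ell+1)}$. If $\Delta=0$, then $\mathbf{err}^*\lesssim1/J$.*

**Proof:** We may assume that $J$ exceeds a large constant. If $M\Delta\ge J^{1/(\ell+1)}$, use Lemma 6.1.

Otherwise, some $V$ with $v\ge3$ has $\delta_Vn_v\gtrsim J$. Since $\delta_V\lesssim1$, the number $n_v$ is large. We are thus in one of the two cases of Section 6.1, and $K$ is large because $n_v\le2K^2$.

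Choose $Q$ when $W>(c_P+c_Q)/2$. By Lemmas 6.2 and 6.3 and Chebyshev's inequality, the error is $O(A^\ell/J)$. Here $A\lesssim J^{1/(\ell+1)}$, and $A=1$ if $\Delta=0$. ∎

## 7 CONSEQUENCES FOR COPULA SELECTION

The two theorems identify when HELM's multivariate step has room for improvement.

**Corollary 7.1.:** *Assume (1). There is a constant $c>0$, depending only on $d$ and $\beta$, with the following properties.*

*(a) If $\delta K^{2d/(d+1)}\le c$, every rule with error at most $1/2$ requires $M\Delta\ge c$. HELM attains this error whenever $M\Delta\ge1/c$.*

*(b) If $\delta K^{2d/(d+1)}\to\infty$, then $\mathbf{err}^*\to0$ at $M=\lfloor K^{2d/(d+1)}\rfloor$, even if $\Delta=0$.*

**Proof:** Since $\delta_V\le\delta$ and $n_v\le2m_d$ for $v\ge3$, we have $J\lesssim M\Delta+\delta m_d$. Part (a) follows from Theorem 5.5 and Lemma 6.1. At $M=\lfloor m_d\rfloor$ we have $J\ge\delta M$, so Theorem 6.4 gives (b). ∎

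For $d=3$ and $\Delta=0$, we have $J=\delta n_3$. With the full three-way table, the corresponding quantity is $\delta M$. This is the sense in which $n_3$ is an effective sample size. It passes through three regimes:

| Sample size | Order of $n_3$ | Statistic that attains it |
|---|---|---|
| $M\le K^{3/2}$ | $M$ | signed triangles |
| $K^{3/2}\le M\le K^2$ | $K^3/M$ | signed triangles |
| $M>K^2$ | $K$ | signed two-edge paths |

**Example 7.2.:** Let $P$ be the independence copula in three variables, and let $Q$ be the Farlie–Gumbel–Morgenstern copula with density

$$1+\theta(1-2u_1)(1-2u_2)(1-2u_3),\qquad0<\theta\le1/2.$$

Their bivariate margins coincide, so HELM cannot separate them. Here $\delta=\theta^2(1-K^{-2})^3/27$. Let $\theta\to0$.

- If $K\ll\theta^{-4/3}$, every rule is asymptotically no better than guessing, at *every* sample size.
- If $K\asymp\theta^{-5/3}$, the optimal error tends to $0$ for $\theta^{-2}\ll M\ll\theta^{-3}$. It tends to $1$ both for $M\ll\theta^{-2}$ and for $M\gg\theta^{-3}$.
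- If $K\gg\theta^{-2}$, the optimal error tends to $0$ whenever $M\gg\theta^{-2}$.

In the middle case, more data hurts. This is possible because $T_M$ cannot be recovered from $T_{M+1}$, and a learner who holds the raw data would gain by tabulating only part of it.

Appending $d-3$ independent variables to both copulas leaves $\delta$ and $\Delta$ unchanged. By Corollary 7.1, it lowers the critical resolution from $\theta^{-4/3}$ to $\theta^{-(d+1)/d}$. The irrelevant variables help to link table entries that came from the same sample.

**Example 7.3.:** The lower bound in (1) cannot be dropped from Theorem 5.5. Take $d=3$ and $K=2$, with levels $0$ and $1$. Let $P$ be uniform on the four cells of even parity, and let $Q$ mix $P$ with a fraction $\varepsilon$ of the uniform distribution. Then $J\lesssim\varepsilon^2$ for all $M$.

Under $P$, the counts of $(x_1,x_2)=(0,0)$ and $(x_1,x_3)=(0,0)$ are always equal. Under $Q$, their difference is a lazy symmetric random walk, which is nonzero with probability tending to one as $\varepsilon M\to\infty$. Selection then succeeds although $J$ is small.

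## 8 SUMMARY

We determined, up to constant factors, the threshold for choosing between two copulas from their pairwise signatures, in fixed dimension and with cell probabilities comparable to uniform. The lower bound applies to every rule, and it is matched by HELM together with two signed subgraph counts. For dependence beyond pairs, the signatures are worth at most order $K^{2d/(d+1)}$ samples. This value is reached at a finite sample size and then declines.

The results concern one set of signatures computed with known marginals, and do not cover signatures computed from ranks. For families such as the Clayton or Gumbel copulas, $\beta$ depends on $K$, and so do our constants. Example 7.3 shows that some condition on small cells is necessary. Whether the same rates hold uniformly in $K$ for these families remains open.
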